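# The Memory Cost of Near-Optimal Oblivious Routing in Datacenter Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimal oblivious routing under the hose traffic model can be computed in polynomial time, and its forwarding rules can be merged when the topology is symmetric. This paper studies the memory needed without symmetry. We consider networks whose nodes can all relay traffic, and we count one port per unit of link capacity. With a short rewritable header, every network with $m$ ports has a routing within a factor $2k(1+\varepsilon)$ of the optimum that uses $\tilde O(\varepsilon^{-2}m^{1/k})$ entries per port. Our main results are two lower bounds. First, this trade-off is tight for switches that match destinations by prefixes or ranges. On a random regular network with $n$ switches and fixed degree, the best factor achievable with $R$ ranges per switch is $\Theta(\log n/\log R)$ for $\log^3 n\le R\le n$, however addresses and headers are designed. Second, for arbitrary forwarding algorithms with destination labels of at most $n^{0.1}$ bits, a constant factor $\alpha$ requires $n^{\Omega(1/\alpha^2)}$ bits per port on random networks of suitable degree. In that model, polylogarithmic memory per port can force a factor $\Omega(\sqrt{\log n/\log\log n})$. Both lower bounds already hold for uniform all-to-all traffic.**

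## I. Introduction

An oblivious routing fixes its paths before the traffic is known. In a datacenter it is judged by its worst congestion over all traffic matrices that respect the node capacities, which is the hose model [2], [3]. Chitavisutthivong, So-In and Supittayapornpong [1] compute the optimum by a linear program. To fit the solution into switch memory, they merge forwarding rules using automorphisms of the topology. They measure large savings on symmetric networks and leave asymmetry for future work.

Random topologies [4] offer no such symmetry. They have now reached production, with table size among the design constraints [5]. Define the *loss* of a routing as its worst-case congestion divided by the optimum. The first question is: *How much memory does a given loss require in an arbitrary topology?*

For path length, the corresponding answer is classical: tables of size about $n^{1/k}$ correspond to stretch $\Theta(k)$ [6]–[8]. For congestion, the closest results are upper bounds. Meyer auf der Heide and Scheideler [9], [10] trade space for routing time by embedding high-degree butterfly-type networks. Congestion under interval routing is studied in [13], [14]. Räcke and Schmid [11], and Czerner and Räcke [12], obtain polylogarithmic competitive ratios with polylogarithmic memory per link.

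Czerner and Räcke note that their setting has no trade-off parameter $k$, because the competitive ratio can be $\Omega(\log n)$ even with unlimited tables. They also leave open a second question: *How much congestion is caused by limited memory alone, even when the traffic is known?* We know of no earlier proof that this factor is unbounded in their model.

The hose model separates the two effects, since unlimited memory gives loss one. Our contributions are as follows.

- **Upper bound (Theorem 1).** Every network of relaying nodes admits loss $2k(1+\varepsilon)$ with $\tilde O(\varepsilon^{-2}m^{1/k})$ entries per port, where a link of capacity $C$ counts as $C$ ports.
- **A matching lower bound for prefix and range rules (Theorem 2).** On almost every network formed from a fixed number $d\ge3$ of perfect matchings, $R$ ranges per switch force loss $\Omega(\log n/\log(R\log n))$. This holds even with unlimited headers and with switches that know the whole topology.
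- **A lower bound for arbitrary forwarding (Theorem 3).** With labels of at most $n^{0.1}$ bits, constant loss requires polynomially many bits per port on random networks of suitable degree. The factor in the second question is therefore unbounded, and we show that it can be $\Omega(\sqrt{\log n/\log\log n})$.

Theorem 1 adapts the embedding idea of [9]–[11], with Valiant's load balancing [15] and randomized rounding [16]. The lower bounds are the main new results. They show that a packet must narrow down its destination in many stages, and that in a random network a typical stage costs a constant fraction of the typical distance between switches. The proofs use incompressibility, which was applied to shortest-path tables in [17], and cell sampling from data structure lower bounds [18], [19].

Section II gives the model and Section III the upper bound. Section IV develops the properties of random networks used by the lower bounds in Sections V and VI. Section VII derives the trade-offs, and Section VIII concludes.

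## II. System Model

### A. Network model

A network is a connected multigraph on a set $\mathcal N$ of $n$ switches. Directed links come in opposite pairs of equal capacity, and each pair is called an *edge*. We scale the link capacities $C_e$ so that the smallest is one. The number of *ports* $d_x$ of switch $x$ is the total capacity leaving $x$, and $m=\sum_x d_x$.

Every node can relay traffic. Single-homed servers are absorbed into their switches, as in [2]. We do not treat the multi-homed routing-incapable nodes of [1].

### B. Traffic model

Switch $x$ has an integer capacity $H_x\ge0$, and at least two of these are positive. The traffic set is

$$\mathcal T=\Big\{[t^{uv}]_{u\ne v}\ge0:\ \sum_v t^{uv}\le H_u\ \ \forall u,\quad \sum_u t^{uv}\le H_v\ \ \forall v\Big\}.$$

We assume $H_x\le\sum_{y\ne x}H_y$, since lowering $H_x$ to this value does not change $\mathcal T$. Let $H=\sum_xH_x$.

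### C. Routing model

A routing assigns to each pair $(u,v)$ a distribution over walks from $u$ to $v$. A packet is delivered when it first reaches $v$. Let $f^{uv}_e$ be the expected number of traversals of link $e$. The congestion under a matrix $t$ is $\max_e\sum_{u,v}t^{uv}f_e^{uv}/C_e$.

Let $\eta^*$ be the minimum, over routings, of the worst congestion over $\mathcal T$. The linear program of [1, Theorem 1] finds an optimal routing in polynomial time. The loss of a routing is its worst congestion divided by $\eta^*$.

### D. Memory models

Both models charge for the information that tells a switch which action applies to which destination.

**Definition 1.** *In a **range scheme**, the address space $[0,1)$ is divided among the switches. Switch $v$ owns a finite union of intervals of total length $H_v/H$, and a packet for $v$ carries a uniformly random address of $v$. Each switch partitions $[0,1)$ into intervals called its ranges, and its own addresses form a union of its ranges. All intervals have the form $[a,b)$.*

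*A packet also carries a header of unlimited length, initially empty. A switch chooses the outgoing link and the new header as an arbitrary function of the old header, random coins, and the range containing the address. The addresses, ranges and functions may depend on the whole network.*

A table of $R$ destination prefixes induces at most $2R+1$ ranges. The model therefore covers longest-prefix matching combined with weighted splitting, source-dependent rules, tunnels and multiple addresses per destination. A lookup made at the source counts toward the ranges of the source. General ternary matching falls under the next model.

**Definition 2.** *In a **table scheme**, a forwarding algorithm is fixed before the wiring is known. A designer who sees the network gives each switch two bit strings, a table and a label. The algorithm chooses each outgoing link as an arbitrary function of random coins, the name and label of the destination, and the names and tables of all switches visited so far.*

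This permits unlimited headers and computation, and it includes the schemes of [11], [12].

Logarithms are to base two. "With high probability" means with probability tending to one as $n\to\infty$.

## III. Compact Routing for Every Network

This section compresses an optimal routing without using symmetry. A *word* has $O(\log(mH/\varepsilon))$ bits.

**Theorem 1.** *For every network, integer $1\le k\le\log m$ and $0<\varepsilon\le1$, there is a routing with loss at most $2k(1+\varepsilon)$ that is both a range scheme and a table scheme. Switch $x$ uses*

$$O\big(k\,\varepsilon^{-2}(m^{1/k}+\log m)\,d_x\big)$$

*ranges and words. Labels and headers have $O(1)$ words. The routing can be constructed in expected time polynomial in the input size, $m$ and $1/\varepsilon$.*

*Proof:* Write $\eta=\eta^*$ and $\delta=\varepsilon/5$. Some matrix in $\mathcal T$ makes $x$ send $H_x$, so $H_x\le\eta d_x$ and $H\le\eta m$. Routing on simple paths shows $\eta\le H$. Let $N=2^b$ be the least power of two with $N\ge H/(\delta\eta)$, and let $h=H/N$. Then $N<2m/\delta$ and $\delta\eta/2<h\le\delta\eta$.

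*Cells.* Take a tour of a spanning tree that traverses each tree edge once in each direction. Give the switches consecutive address intervals in order of first visit. Cut $[0,1)$ into $N$ equal *cells*, named by $b$-bit strings. Let $\pi_z(u)$ be the fraction of cell $z$ owned by $u$, so that $\sum_z h\pi_z(u)=H_u$.

The first owner of a cell is its *hub*. Its *segment* is the part of the tour from the first visit of its hub to the first visit of its last owner. Distinct segments share no directed link. Hence moving at most $h$ traffic in each direction along every segment adds at most $2h$ to each link.

*Tunnels.* Split the $b$ bits into $k$ consecutive blocks of at most $\lceil b/k\rceil$ bits. Block $j$ takes $B_j\le2N^{1/k}$ values. A *$j$-pair* is an ordered pair of cells that agree outside block $j$.

To draw a tunnel for a $j$-pair $(z,z')$, draw $u\sim\pi_z$ and $u'\sim\pi_{z'}$. Follow the segment from the hub of $z$ to $u$, then a random path of the optimal routing to $u'$, then the segment back to the hub of $z'$. Erase loops.

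Suppose each $j$-pair carries $h/B_j$. Every cell then sends and receives $h$, so the induced traffic between the switches $u,u'$ lies in $\mathcal T$. The expected load of link $e$ is at most $\eta C_e+2h\le(1+2\delta)\eta C_e$.

Draw $\rho_j$ independent tunnels for each $j$-pair, each of weight $\omega_j=h/(B_j\rho_j)$. Here $\rho_j$ is the least positive integer giving $\omega_j\le\delta^2\eta/(9\ln m)$. By the Chernoff bound, each inequality

$$\omega_j\cdot\#\{\text{tunnels of $j$-pairs through }e\}\le(1+4\delta)\eta C_e\tag{1}$$

fails with probability at most $m^{-3}$. All of them hold with probability at least $1/2$, and we resample until they do. The minimality of $\rho_j$ gives

$$\eta/\omega_j=O(B_j\eta/h+\delta^{-2}\log m).\tag{2}$$

*Forwarding.* A packet from $u$ proceeds as follows.

1. It moves to the hub of the cell containing a random address of $u$.
2. For $j=1,\dots,k$, it replaces block $j$ of its current cell by a uniformly random value.
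3. For $j=1,\dots,k$, it replaces block $j$ by that of the destination address.
4. It follows the segment of the final cell to the destination.

Each replacement uses a uniformly random tunnel of the corresponding $j$-pair.

*Congestion.* Under any matrix in $\mathcal T$, each cell is the first cell of at most $h$ traffic and the last cell of at most $h$ traffic. In step 2, averaging keeps at most $h$ traffic at each cell, so each $j$-pair carries at most $h/B_j$. After step 2, the current cell is uniform and independent of the destination address.

In step 3, a $j$-pair serves $B_{j+1}\cdots B_k$ destination cells. Traffic for these cells uses the pair with probability $1/(B_j\cdots B_k)$. The pair again carries at most $h/B_j$. By (1), the total load of $e$ is at most

$$2k(1+4\delta)\eta C_e+2h\le2k(1+\varepsilon)\eta C_e.$$

*Memory.* The header holds the step, the index $j$, the current cell, and a tunnel identifier or tour position. Switch $x$ stores its interval, its tour links, and one entry for each tunnel that meets it.

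By (1), $O(d_x\eta/\omega_j)$ tunnels of $j$-pairs use links at $x$. The switch is the hub of at most $H_x/h+1$ cells, so at most $(H_x+h)/\omega_j\le2d_x\eta/\omega_j$ such tunnels start there. Summing (2) over $j$ gives the stated number of words.

In step 3, the current cell already agrees with the address on the earlier blocks. A hub therefore finds block $j$ by matching $B_j$ prefixes, and the number of ranges obeys the same bound. In the table scheme, the label of a switch is its interval, and the source draws the destination cell. ■

**Remark 1.** Suppose $n$ is a power of two and all $H_x=1$. We may then take $N=n$ and $h=1$. Each switch is one cell, and the terms $2h$ disappear because the segments are empty. For each $j$, only $1/\omega_j\le d_x\eta^*/\omega_j$ tunnels start at $x$. With $\varepsilon=1$, (2) gives loss at most $4k$ using $O(k(n^{1/k}\eta^*+\log m)d_x)$ words.

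## IV. Random Networks

For even $n$, let $\mathcal G(n,d)$ be the union of $d$ independent uniformly random perfect matchings on $\mathcal N$. An edge of matching $i$ occupies port $i$ at both ends. All link and node capacities are one. From now on $n$ is large, $3\le d\le n^{0.01}$, and

$$r=\frac{\log n}{\log d},\qquad w=\Big\lfloor\frac{\log n}{10\log(6d)}\Big\rfloor .$$

Thus $r/50\le w\le r/10$ and $(6d)^w\le n^{0.1}$.

### A. Congestion with unlimited memory

**Lemma 1.** *If $d$ is fixed or $d\ge\log^3n$, then with high probability $\mathcal G(n,d)$ is connected and $\eta^*=O(r/d)$, with an absolute constant.*

*Proof:* Let $\Lambda$ be the random-walk matrix. With high probability, its eigenvalues on the vectors summing to zero have absolute value at most $d^{-1/25}$. For fixed $d$, this follows from Friedman's bound $(2\sqrt{d-1}+o(1))/d$ [20]. For $d\ge\log^3n$, the matrix Hoeffding inequality [21] gives

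$$\Pr[\|\Lambda-\mathbb E\Lambda\|\ge d^{-1/4}]\le2n\exp(-\sqrt d/32)=o(1),$$

and $\mathbb E\Lambda$ has norm $1/(n-1)$ on those vectors.

For $s=\lceil50r\rceil$, every entry of $\Lambda^s$ is therefore at least $1/(2n)$. Route through a uniformly random intermediate switch, using on each leg an $s$-step random walk conditioned on its endpoints. On either leg, a pair $(x,y)$ carries at most $1/n\le2\Lambda^s(x,y)$. Unconditioned walks carrying one unit from every switch put load $s/d$ on each link. Hence $\eta^*\le4s/d$. ■

### B. Short paths are hard to predict

For $P\subseteq\mathcal N^2$, let $E(P)$ be the set of edges that lie on a simple path of at most $w$ edges from $x$ to $y$, for some $(x,y)\in P$. A *decoder* is a map $\Delta$ from bit strings to subsets of $\mathcal N^2$ that does not depend on the wiring.

**Lemma 2.** *Fix a decoder $\Delta$. With high probability, every nonempty string $\sigma$ with $|\Delta(\sigma)|\le|\sigma|\,n^{0.7}$ satisfies $|E(\Delta(\sigma))|<w|\sigma|$.*

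*Proof:* A random perfect matching contains $a$ specified disjoint edges with probability $1/((n-1)(n-3)\cdots(n-2a+1))$. The geometric mean of these $a$ factors is at least that of all odd numbers below $n$, which exceeds $n/3$. So any $a$ distinct edges with specified ports are all present with probability at most $(3/n)^a$.

Fix $\sigma$, and put $s=|\sigma|$ and $P=\Delta(\sigma)$. A *candidate* is a pair in $P$ together with a sequence of at most $w$ ports. There are at most $2sn^{0.7}d^w$ candidates. Scan them in a fixed order. Select a candidate if its ports trace a simple path between its two switches, and this path has a *new* edge, meaning one on no previously selected path. The selected paths cover $E(P)$. If $|E(P)|\ge ws$, then at least $s$ candidates are selected.

There are at most $(6n^{0.7}d^w)^s$ choices for the set of the first $s$ selected candidates. There are at most $2^{ws}$ ways to mark which of their steps are new. Fix these choices, and let $a\le ws$ be the number of new steps.

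For each path, specify the switch reached by every new step except its last new step. This determines the paths one after another. Indeed, an old step is determined by its port and either endpoint. We can thus trace forward from the first switch up to the last new step, and backward from the final switch to the other end of that step.

There are consequently at most $n^{a-s}$ possible sets of $a$ edges. The probability that one of them is present is at most $3^{ws}n^{-s}$. Therefore

$$\Pr[|E(P)|\ge ws]\le\big(6n^{-0.3}(6d)^w\big)^s\le(6n^{-0.2})^s.$$

Summing over the $2^s$ strings of each length $s\ge1$ gives $o(1)$. ■

### C. Uniform traffic

The *uniform congestion* $\lambda$ of a routing is its congestion under $t^{uv}=1/n$. This matrix lies in $\mathcal T$, so the loss is at least $\lambda/\eta^*$. Put $L=\lambda d+1$. Each switch sends at least $1/2$, so $L\le3\lambda d$.

A *random packet* has an independent uniform source $U$ and destination $V$. Its route is a single switch if $U=V$. It traverses each link at most $\lambda/n$ times in expectation. Hence, for every link $e$ and switch $x$,

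$$\Pr[\text{uses }e]\le\frac{L}{nd},\qquad\Pr[\text{visits }x]\le\frac Ln,\qquad\mathbb E[1+\text{number of hops}]\le L.\tag{3}$$

## V. Lower Bound for Range Schemes

Packets with nearby addresses travel together until some switch distinguishes them. We show that they cannot then make quick progress toward their separate destinations.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $3\le d\le n^{0.01}$, the following holds with high probability in $\mathcal G(n,d)$. For every $R\ge1$, every range scheme with an average of at most $R$ ranges per switch has uniform congestion*

$$\lambda\ge c\,\frac rd\cdot\frac{\log n}{\log(R\log n)}.$$

*Proof:* Let $K=\lceil R\log^7n\rceil$. It suffices to show $L=\Omega(w\log n/\log K)$. We may assume $L\le\log^2n$. We may also assume $K\le n^{1/8}$: otherwise it suffices that $L\ge w/2$, which holds because at most $2n^{0.1}$ switches are within distance $w$ of any source.

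*A consequence of Lemma 2.* For a nonempty set $Y$ of switches, let $\Gamma(Y)$ consist of $Y$ and the endpoints of the edges in $E(Y\times Y)$. Apply Lemma 2 to the decoder that reads a list $Y$ and outputs $Y\times Y$. With high probability,

$$|\Gamma(Y)|\le|Y|\log^2n\qquad\text{whenever }|Y|\le n^{0.7}.\tag{4}$$

Fix a network with this property.

*Levels.* At level $j$, divide $[0,1)$ into $K^j$ equal intervals. For such an interval $I$, let $Y_I$ be the set of switches with a range boundary in the interior of $I$. At each level, $\sum_I|Y_I|\le nR$.

Let $Z$ be the address of a random packet. It is uniform in $[0,1)$. Let $I_j(Z)$ be its level-$j$ interval, and let $\tau_j$ be the first time the packet is in $Y_{I_j(Z)}$.

If $K^j<n$, then the destination belongs to $Y_{I_j(Z)}$. Otherwise one of its ranges would contain $I_j(Z)$, and it would own more than $1/n$ of the address space. So $\tau_j$ is at most the number of hops. The sets $Y_{I_j(Z)}$ shrink with $j$, so $\tau_j$ is nondecreasing.

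Consider a level with $K^j\ge\sqrt n$ and $K^{j+1}<n$. There are at least $\log n/(4\log K)$ such levels. Call a packet *fast* if $\tau_{j+1}-\tau_j\le w/2$. We claim that

$$\Pr[\text{fast}]\le1/2.\tag{5}$$

Each of these levels then contributes at least $w/4$ expected hops, and (3) proves the theorem.

*Two coupled packets.* Suppose (5) fails. Choose a uniform level-$j$ interval $I$, a uniform source and a sequence of coins. Send two packets with this source and these coins, and with independent uniform addresses $Z,Z'\in I$. Every switch outside $Y_I$ treats them identically. They therefore enter $Y_I$ at the same time and at the same switch $X$.

Let $Y=Y_{I_{j+1}(Z)}\cup Y_{I_{j+1}(Z')}$. Since $\mathbb E|Y|\le2nR/K^{j+1}$, we have

$$|Y|\le y:=100nR/K^{j+1}$$

with probability at least $0.98$. Note that $y\le n^{0.7}$. By Jensen's inequality, both packets are fast with probability greater than $1/4$. These two events hold together with probability greater than $1/5$.

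When they do, erase loops from the two routes between their times $\tau_j$ and $\tau_{j+1}$. This gives two simple paths from $X$ to $Y$, each with at most $w/2$ edges. Let $x$ be the last switch of the first path that lies on the second. The parts of the two paths from $x$ onward meet only at $x$. Together they form a simple path, possibly trivial, with at most $w$ edges and both ends in $Y$. Hence

$$\Pr\big[\,|Y|\le y\text{ and some }x\in\Gamma(Y)\text{ is visited by both packets}\,\big]>1/5.\tag{6}$$

*Low congestion excludes (6).* Let $\mu_z(x)$ be the probability that a packet with address $z$ and a uniform source visits $x$. Given $Z$ and $Z'$, the set $Y$ is fixed, and both packets visit $x$ with probability at most

$$\min\{\mu_Z(x),\mu_{Z'}(x)\}\le\sqrt{\mu_Z(x)\mu_{Z'}(x)}.$$

By (3), $\mathbb E[\mu_{Z'}(x)\mid I]\le K^jL/n$ and $\mathbb E\sum_x\mu_Z(x)\le L$. The addresses are independent given $I$, so

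$$\mathbb E\sum_x\mu_Z(x)\mu_{Z'}(x)\le K^jL^2/n.$$

By (4) and the Cauchy–Schwarz inequality, the probability in (6) is at most

$$\Big(y\log^2n\cdot\frac{K^jL^2}{n}\Big)^{1/2}\le\Big(\frac{100R\log^6n}{K}\Big)^{1/2}=o(1).$$

This contradiction proves (5). ■

Theorem 2 places no limit on weighted-splitting groups or on tables indexed by the header. Enlarging those memories cannot compensate for a small destination table.

## VI. Lower Bound for Table Schemes

A table scheme may distinguish all destinations at every switch, so the coupling above is unavailable. Counting bits directly also fails, because the tables together can hold many copies of the wiring. We instead show that a small random sample of the tables would predict too many short paths.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\log^3n\le d\le n^{0.01}$, and fix a forwarding algorithm. With high probability in $\mathcal G(n,d)$, for every $1\le\alpha\le cr$, every table scheme using this algorithm, with labels of at most $n^{0.1}$ bits and uniform congestion at most $\alpha r/d$, has an average table size of $M$ bits, where*

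$$M+d\log n\ \ge\ c\,d^{\,1+c/\alpha}/r^3 .$$

The proof occupies the rest of this section. Fix a network and such a scheme. Set

$$k=2\lceil400\alpha\rceil,\qquad\ell=wk/2,\qquad K=n^{1/(10k)},\qquad\theta_i=K^i/n.$$

For small $c$ we have $k\le r/40$. Since $L\le2\alpha r$, it follows that

$$4L\le\ell\le r^2/800,\qquad K\ge d^4,\qquad\sqrt K\ge2\ell d.\tag{7}$$

### A. Packets that make steady progress

Truncate every route to its first $\ell$ switches $X_0,X_1,\dots$. Let $\mu_v(x)$ be the probability that the truncated route from a uniform source to $v$ visits $x$. Define the nested sets

$$S^i_v=\{x:\mu_v(x)\ge\theta_i\}.$$

Every switch is the source with probability $1/n$, so $S_v^0=\mathcal N$. Truncation gives $\sum_x\mu_v(x)\le\ell$, and (3) gives $\sum_v\mu_v(x)\le\ell$. Thus

$$|S_v^i|\le\ell/\theta_i,\qquad|\{v:x\in S_v^i\}|\le\ell/\theta_i.\tag{8}$$

Let $\tau_i$ be the first time the truncated route of a random packet is in $S_V^i$. Call level $i$ *steady* for the packet if $\tau_i$ is finite and

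$$\tau_i-\tau_{i'}\le(i-i')\,w/2\qquad\text{for all }0\le i'<i.$$

**Lemma 3.** *For some $j$ with $5k\le j\le9k-2$, with probability at least $1/2-o(1)$, level $j+2$ is steady and $X_{\tau_j}\notin S_V^{j+1}$.*

*Proof:* By (3), (7) and Markov's inequality, the truncated route reaches its destination with probability at least $3/4$. For a destination $v\notin S_v^{9k}$, this happens with probability $\mu_v(v)<n^{-0.1}$. So $\tau_{9k}$ is finite with probability at least $3/4-o(1)$.

Consider such a packet. Take its largest unsteady level $i\le9k$ and a level $i'<i$ that violates the condition. Remove the levels in $(i',i]$ and repeat among the levels up to $i'$. The removed intervals are disjoint and cover all unsteady levels. Each takes more than $w/2$ hops per level, so at most $2\ell/w=k$ levels are unsteady.

There are at least $3k$ choices of $j$. For one of them, level $j+2$ is therefore steady with probability at least $\frac23\cdot\frac34-o(1)$.

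If $X_{\tau_j}\in S_V^{j+1}$, then the packet either starts in $S_V^{j+1}$ or visits a neighbor of this set lying outside $S_V^j$. By (8), these events have total probability at most $\ell/K^{j+1}+d\ell/K=o(1)$. ■

Fix this $j$. A packet $Q$ consists of its source, destination and coins. Call it *good* if it satisfies the two conditions of Lemma 3.

For a good packet, let $\Pi(Q)$ be the set of switches visited before time $\tau_j$. Erase loops from its route between times $\tau_j$ and $\tau_{j+2}$. The result is a simple path of at most $w$ edges from $X_{\tau_j}$ to $S_V^{j+2}$. Let $e(Q)$ be the first link of this path that enters $S_V^{j+1}$. The packet uses this link, and its tail lies outside $S_V^{j+1}$.

### B. Sampling tables and destinations

Set

$$p=K^{-1/(3w)},\qquad q=2d\,\theta_{j+1}.$$

Then $p^{-\ell}=n^{1/60}$ and $q\le n^{-0.1}$. Put each switch into a set $A$ with probability $p$, and into a set $D$ with probability $q$, all independently.

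Give a good packet the weight

$$W(Q)=\frac{\mathbb I[\Pi(Q)\subseteq A,\ V\in D]}{p^{|\Pi(Q)|}\,q},$$

whose mean over $A,D$ is one. For each link $e$, let

$$W_e=\mathbb E_Q\big[W(Q)\,\mathbb I[Q\text{ good},\ e(Q)=e]\big].$$

The next lemma shows that the sampled packets remain spread over many links.

**Lemma 4.** $\mathbb E_{A,D}\sum_eW_e^2\le3\ell/(nd)$.

*Proof:* For good packets $Q,Q'$, write $\Pi=\Pi(Q)$ and $\Pi'=\Pi(Q')$. Then

$$\mathbb E_{A,D}[W(Q)W(Q')]=p^{-|\Pi\cap\Pi'|}\,q^{-\mathbb I[V=V']}.$$

Fix a good $Q$ with destination $v$ and $e(Q)=e$. It suffices to prove that an independent random packet $Q'$ satisfies

$$\mathbb E_{Q'}\Big[\mathbb I[Q'\text{ good},\ e(Q')=e]\ p^{-|\Pi\cap\Pi'|}\,q^{-\mathbb I[V'=v]}\Big]\le\frac{3\ell}{nd}.\tag{9}$$

Condition on $V'=v'$. Suppose $Q'$ is good and $\Pi\cap\Pi'\ne\emptyset$. Let $i$ be the least level with $\Pi\cap\Pi'\not\subseteq S_{v'}^i$. Since $\Pi'$ avoids $S_{v'}^j$, we have $1\le i\le j$.

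Every switch of $\Pi\cap\Pi'$ lies in $S_{v'}^{i-1}$, so $Q'$ visits it during $[\tau'_{i-1},\tau'_j)$. Steadiness gives $|\Pi\cap\Pi'|\le(j+3-i)w/2$, and hence

$$p^{-|\Pi\cap\Pi'|}\le K^{(j+3-i)/6}.$$

Also, $Q'$ visits a switch of $\Pi\setminus S_{v'}^i$, which has probability at most $\ell\theta_i$. Summing over $i$ and using (7),

$$\begin{aligned}\mathbb E\Big[\mathbb I[Q'\text{ good},\ \Pi\cap\Pi'\ne\emptyset]\,p^{-|\Pi\cap\Pi'|}\ \Big|\ V'=v'\Big]&\le\sum_{i=1}^j\ell\theta_iK^{(j+3-i)/6}\\&\le2\ell\theta_j\sqrt K\le\theta_{j+1}/d.\end{aligned}\tag{10}$$

We split (9) into three cases.

1. *$V'\ne v$ and $\Pi\cap\Pi'=\emptyset$.* The contribution is at most the probability that $Q'$ uses $e$. By (3), this is at most $\ell/(nd)$.
2. *$V'\ne v$ and $\Pi\cap\Pi'\ne\emptyset$.* The head of $e$ must lie in $S_{V'}^{j+1}$. By (8), at most $\ell/\theta_{j+1}$ destinations qualify. By (10), they contribute at most $\ell/(nd)$.
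3. *$V'=v$.* The tail of $e$ lies outside $S_v^{j+1}$, so $Q'$ visits it with conditional probability less than $\theta_{j+1}$. This handles $\Pi\cap\Pi'=\emptyset$, and (10) handles the rest. The contribution is at most $(\theta_{j+1}+\theta_{j+1}/d)/(nq)\le1/(nd)$.

Adding the cases proves (9). ■

### C. Decoding the sample

*Proof of Theorem 3:* Let $\sigma$ be a self-delimiting encoding of the following data:

- the integers $k$ and $j$;
- the name, table and port-ordered neighbor list of every $x\in A$;
- the name, label and set $S_v^{j+2}$ of every $v\in D$.

By (7) and (8),

$$\begin{aligned}\mathbb E|\sigma|&=O\Big(\log n+pn(M+d\log n)+qn\big(n^{0.1}+\ell\log n/\theta_{j+2}\big)\Big)\\&=O\big(pn(M+d\log n)+n\big).\end{aligned}\tag{11}$$

For $v\in D$, let $\mu^A_v(x)$ be the probability that the truncated route from a uniform source to $v$ reaches $x$ having previously visited only switches of $A$. This number is determined by $\sigma$ and the forwarding algorithm. Define

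$$F_v=\{x:\mu_v^A(x)\ge\theta_jn^{-0.1}\},\qquad\Delta(\sigma)=\bigcup_{v\in D}F_v\times S_v^{j+2}.$$

On malformed strings, let $\Delta$ be empty. This decoder depends only on $n$, $d$ and the forwarding algorithm. We may therefore assume that the network satisfies Lemma 2 for it, simultaneously for all tables and labels.

Since $\mu^A_v\le\mu_v$ and $\theta_j\ge n^{-1/2}$, we have $|F_v|\le\ell n^{0.6}\le n^{0.7}$. The string $\sigma$ lists every $S_v^{j+2}$, so $|\Delta(\sigma)|\le|\sigma|n^{0.7}$. Lemma 2 gives, for every outcome of $A$ and $D$,

$$|E(\Delta(\sigma))|<w|\sigma|.\tag{12}$$

Let $\widetilde W_e\le W_e$ be the part of $W_e$ contributed by packets with $X_{\tau_j}\in F_V$. Given $V=v\in D$, the omitted packets of positive weight have probability at most

$$\sum_{x\in S_v^j\setminus F_v}\mu_v^A(x)\le\ell n^{-0.1}.$$

Every weight is at most $n^{1/60}/q$, and $\mathbb E|D|=qn$. The expected omitted weight is therefore at most $\ell n^{-1/12}=o(1)$. By Lemma 3, $\mathbb E\sum_e\widetilde W_e\ge1/3$.

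The Cauchy–Schwarz inequality and Lemma 4 now give

$$\mathbb E\,\big|\{e:\widetilde W_e>0\}\big|\ \ge\ \frac{\big(\mathbb E\sum_e\widetilde W_e\big)^2}{\mathbb E\sum_e\widetilde W_e^{\,2}}\ \ge\ \frac{nd}{27\ell}.$$

If $\widetilde W_e>0$, then $e$ lies on a simple path of at most $w$ edges from $F_v$ to $S_v^{j+2}$ for some $v\in D$. Its edge thus belongs to $E(\Delta(\sigma))$. Each edge has two links, so (12) and (7) imply

$$\mathbb E|\sigma|\ge\frac{nd}{54w\ell}\ge\frac{nd}{r^3}.$$

Compare this with (11). Since $d/r^3\to\infty$, we obtain $M+d\log n=\Omega(d/(pr^3))$. Finally,

$$1/p=n^{1/(30kw)}\ge d^{1/(3k)}$$

and $k\le802\alpha$. The theorem follows. ■

## VII. The Resulting Trade-Offs

### A. Prefix and range rules

**Corollary 1.** *Fix $d\ge3$. With high probability in $\mathcal G(n,d)$, for every $\log^3n\le R\le n$, the least loss of a range scheme with at most $R$ ranges per switch is $\Theta(\log n/\log R)$.*

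*Proof:* Theorem 2 and Lemma 1 give the lower bound. For the upper bound, apply Theorem 1 with $\varepsilon=1$ and $k=\lceil3\log m/\log R\rceil$. It uses $O(dR^{2/3})\le R$ ranges per switch. ■

Thus, among range schemes, Theorem 1 is optimal up to a constant factor in the loss.

The result also separates random from structured wiring. The binary de Bruijn network on $n=2^b$ switches has degree at most four. A packet can shift in $b$ random bits and then the $b$ bits of its destination. Each switch needs two prefixes for each destination bit, and each of the $2b$ stages puts load at most $1/2$ on a link. This gives congestion at most $\log n$ with $O(\log n)$ ranges.

With unlimited memory, $\mathcal G(n,4)$ also has congestion $O(\log n)$. With polylogarithmically many ranges, Theorem 2 forces congestion $\Omega(\log^2n/\log\log n)$.

### B. Arbitrary forwarding

**Corollary 2.** *Consider table schemes with a fixed forwarding algorithm and labels of at most $n^{0.1}$ bits. Each of the following holds with high probability in $\mathcal G(n,d)$.*

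1. *For fixed $\alpha\ge1$ and a suitable $d=n^{\Theta(1/\alpha)}$, loss at most $\alpha$ requires $n^{\Omega(1/\alpha)}$ bits per switch and $n^{\Omega(1/\alpha^2)}$ bits per port on average.*
2. *Fix $a\ge4$, and let $\sqrt{\log n\log\log n}\le\log d\le0.01\log n$. Tables of $d\log^an$ bits force uniform congestion $\Omega(r\eta^*)$, with a constant depending on $a$. If $n$ is a power of two, the algorithm of Section III attains loss $O(r)$ within this memory.*

*Proof:* By Lemma 1, uniform congestion at most $\alpha\eta^*$ is $O(\alpha r/d)$. For the first part, take $d=\lfloor n^{\gamma/\alpha}\rfloor$ with a small absolute constant $\gamma$, and apply Theorem 3.

For the second part, suppose the uniform congestion is at most $\alpha r/d$ with $\alpha\ge1$. Theorem 3 gives either $\alpha>cr$ or $d^{c/\alpha}=O(\log^{a+3}n)$. The latter implies $\alpha=\Omega(\log d/\log\log n)=\Omega(r)$. The distance bound at the start of the proof of Theorem 2 gives $\lambda=\Omega(r/d)$ for every routing. Taking $\alpha=\max\{1,\lambda d/r\}$ therefore yields $\lambda=\Omega(r^2/d)=\Omega(r\eta^*)$.

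For the upper bound, Remark 1 with $k=\lceil r\rceil$ gives loss at most $4\lceil r\rceil$ with $O(d\log^3n)$ bits per switch. ■

At the smallest degree allowed in the second part, $r=\Theta(\sqrt{\log n/\log\log n})$. Every scheme that is compact in the sense of [11], [12] loses at least this factor on a single traffic matrix known in advance. Since [12] gives a polylogarithmic upper bound for polynomially bounded capacities, the worst-case factor in their question is $(\log n)^{\Theta(1)}$ for such capacities.

## VIII. Conclusion

Optimal oblivious routing can be compressed on every network of relaying nodes, at a loss of $O(k)$ for about $m^{1/k}$ entries per port. For prefix and range forwarding, random regular networks show that this trade-off is tight. For arbitrary forwarding with short labels, constant loss still requires polynomial memory per port on some networks. The lower bounds are asymptotic, and their constants give no numerical guidance at present datacenter sizes.

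One gap remains for table schemes: the exponent per port lies between $\Omega(1/\alpha^2)$ and $O(1/\alpha)$, and Theorem 3 does not cover constant degree. We conjecture that Corollary 1 also holds for table schemes with $R$ words per switch and polylogarithmic labels.

## References

[1] K. Chitavisutthivong, C. So-In, and S. Supittayapornpong, "Designing optimal compact oblivious routing for datacenter networks in polynomial time," in *IEEE INFOCOM*, 2023.

[2] S. Supittayapornpong, P. Namyar, M. Zhang, M. Yu, and R. Govindan, "Optimal oblivious routing for structured networks," in *IEEE INFOCOM*, 2022.

[3] M. Kodialam, T. V. Lakshman, and S. Sengupta, "Traffic-oblivious routing in the hose model," *IEEE/ACM Trans. Netw.*, vol. 19, no. 3, 2011.

[4] A. Singla, C.-Y. Hong, L. Popa, and P. B. Godfrey, "Jellyfish: Networking data centers randomly," in *NSDI*, 2012.

[5] G. Bernardi et al., "RNG: Flat datacenter networks at scale," arXiv:2604.15261, 2026.

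[6] D. Peleg and E. Upfal, "A trade-off between space and efficiency for routing tables," *J. ACM*, vol. 36, no. 3, 1989.

[7] M. Thorup and U. Zwick, "Compact routing schemes," in *SPAA*, 2001.

[8] S. Chechik, A. Kadria, G. Lifshitz, and L. Roditty, "Optimal (randomized) compact routing schemes," arXiv:2611.04744, 2026.

[9] F. Meyer auf der Heide and C. Scheideler, "Space-efficient routing in vertex-symmetric networks," in *SPAA*, 1995.

[10] F. Meyer auf der Heide and C. Scheideler, "Deterministic routing with bounded buffers: Turning offline into online protocols," in *FOCS*, 1996.

[11] H. Räcke and S. Schmid, "Compact oblivious routing," in *ESA*, 2019.

[12] P. Czerner and H. Räcke, "Compact oblivious routing in weighted graphs," arXiv:2007.02427, 2020.

[13] S. Cicerone, G. Di Stefano, and M. Flammini, "Static and dynamic low-congested interval routing schemes," in *ICALP*, 1998.

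[14] P. Ružička and D. Štefankovič, "On the complexity of multi-dimensional interval routing schemes," *Theoret. Comput. Sci.*, vol. 245, 2000.

[15] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," in *STOC*, 1981.

[16] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, 1987.

[17] H. Buhrman, J.-H. Hoepman, and P. Vitányi, "Space-efficient routing tables for almost all networks and the incompressibility method," *SIAM J. Comput.*, vol. 28, no. 4, 1999.

[18] R. Panigrahy, K. Talwar, and U. Wieder, "Lower bounds on near neighbor search via metric expansion," in *FOCS*, 2010.

[19] K. G. Larsen, "Higher cell probe lower bounds for evaluating polynomials," in *FOCS*, 2012.

[20] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, no. 910, 2008.

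[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
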